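# Neyman-Pearson Multi-class Classification by Reweighting Requires the Posterior up to a Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and Feng solve the Neyman-Pearson multi-class classification (NPMC) problem by reweighting an estimate of the posterior, and their guarantees assume that this estimate is consistent. With two classes, any increasing transformation of the posterior would do. We determine how far the assumption can be relaxed with three or more classes. The Hessian of the dual function defines a graph on the classes. When this graph is 2-connected, choosing the best class weights separately for every problem gains at most a constant factor over fitting one temperature and one vector of intercepts. Consequently, for every score and every tuning rule, the NP error averaged over target levels is at least a constant times the mean squared error that remains on the decision boundaries after the best temperature scaling. We prove a corresponding upper bound, deduce a necessary and sufficient condition for the NP oracle property, and show that the lower bound fails when the graph has a cut vertex.

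*Keywords: multi-class classification, Neyman-Pearson paradigm, cost-sensitive learning, temperature scaling, ROC surface, lower bound.*

## 1 Introduction

### 1.1 Ranking, calibration and a three-class example

A binary Neyman-Pearson (NP) classifier thresholds a score, so only the ordering induced by the score matters. With more classes, the threshold is replaced by one weight per class. One might hope that good orderings still suffice.

Consider three equally likely classes and a feature $X=(E,Z)$, where $E\in\{(1,2),(2,3),(3,1)\}$. Each class picks uniformly one of the two pairs containing it. Given $E=(j,k)$, let $Z\sim N(1/2,1)$ in class $j$ and $Z\sim N(-1/2,1)$ in class $k$. The log-odds of $j$ against $k$ is then $Z$.

Suppose a model reports the log-odds $Z^3$ and correctly gives the third class probability zero. Its most likely label is the Bayes label. Thresholding it solves every one-versus-one and every one-versus-rest NP problem exactly. However, an optimal three-class rule uses thresholds on $Z$ with
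$$z_{12}+z_{23}+z_{31}=0,$$
whereas reweighting the model produces only thresholds with $z_{12}^3+z_{23}^3+z_{31}^3=0$. We show that this obstruction is general, and we measure its cost.

### 1.2 Neyman-Pearson paradigm

Let $Y\in[K]=\{1,\dots,K\}$, $\pi_k=\mathbb P(Y=k)>0$, $\eta_k(x)=\mathbb P(Y=k\mid X=x)$ and $R_k(\phi)=\mathbb P(\phi(X)\ne k\mid Y=k)$. We study the NPMC problem
$$J^*(\alpha)=\inf\{R_K(\phi):\ R_k(\phi)\le\alpha_k\text{ for all }k<K\}.\tag{1}$$
This is the form used in the main experiments of Tian and Feng (2021). For feasible problems, their NP oracle property requires
$$\operatorname{err}_\alpha(\hat\phi)=\max\{R_1(\hat\phi)-\alpha_1,\dots,R_{K-1}(\hat\phi)-\alpha_{K-1},\ R_K(\hat\phi)-J^*(\alpha)\}$$
to be at most $o_{\mathbb P}(1)$.

For $K=2$, the umbrella algorithm of Tong et al. (2018) is invariant under increasing transformations of the score. For general $K$, Landgrebe and Duin (2005) searched over class weights, and Tian and Feng (2021) found the weights by duality. The guarantees of Tian and Feng require the $L^1$ error $\varepsilon$ of the estimated posterior to vanish (their Assumption 2). With margin exponent one, their bound contains the term $\varepsilon^{1/2}$. The plug-in guarantees of Narasimhan et al. (2024) and Zhang et al. (2026) also rest on consistent posteriors. Feng et al. (2026) studied the volume under the optimal ROC surface.

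These guarantees give sufficient conditions on the score. We know of no earlier necessary condition, and of no lower bound on the NP error in terms of the error of the score.

### 1.3 Temperature scaling

Temperature scaling (Guo et al., 2017) with intercepts (Alexandari et al., 2020) replaces a probability vector $q$ by
$$p_k\propto e^{a_k}q_k^{1/\tau},\qquad \tau>0,\ a\in\mathbb R^K.\tag{2}$$
This leaves the family of reweighted classifiers unchanged, so distortions of this form are harmless. Our main theorem is a quantitative converse: every other distortion costs the order of its square.

Mattei and Loureiro (2026) showed that temperature scaling is the only *linear* recalibration that preserves the predicted label. Our scores are arbitrary and need not even be functions of the posterior. For two classes, Narasimhan and Agarwal (2013) converted rankers into probability estimates by fitting a whole monotone link. Here $K$ parameters suffice.

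Several ideas in the proof are classical. When there is no error at all, the problem reduces to a Pexider equation (Aczél, 1966), and the gap between two and three classes parallels the theorem of Roberts (1979) on affine maximizers. We use majority correction in the spirit of Blum et al. (1993) and the doubling argument of Hyers (1941). The new difficulty is that regret controls only the *order* of the tuned weights, and does so only on average. Nothing bounds their scale in advance.

### 1.4 Organization

Section 2 sets up the problem and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. The proofs are in the supplementary materials.

### 1.5 Notations

For $v\in\mathbb R^K$ and an ordered pair $e=(j,k)$, write $v_e=v_{jk}=v_j-v_k$. Put $\operatorname{osc}(v)=\max_{j,k}v_{jk}$ and $\langle v\rangle=\min\{1,\operatorname{osc}(v)\}$. The Euclidean norm is $\|\cdot\|$, and $\mathbf e_k$ is the $k$-th basis vector. Ties in $\arg\max$ go to the smallest index.

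Constants $c,C>0$ may depend on $K$, the distribution and the sets of costs under consideration. They never depend on the score or the sample size.

## 2 Setup

### 2.1 The competition graph

For $\lambda\in(0,\infty)^{K-1}$, put $\lambda_K=1$ and define
$$G(\lambda)=\min_\phi\sum_{k=1}^K\lambda_kR_k(\phi),\qquad \operatorname{Reg}_\lambda(\phi)=\sum_{k=1}^K\lambda_kR_k(\phi)-G(\lambda).$$
The minimum is attained by $\phi^*_\lambda=\arg\max_k\lambda_k\eta_k/\pi_k$. The dual function of (1) is $G(\lambda)-\lambda^T\alpha$.

**Assumption 1 (Smoothness).** $G$ is twice continuously differentiable on a connected open set $\Lambda\subseteq(0,\infty)^{K-1}$.

Let $\bar G$ be the same minimum with $\lambda_K$ also free. It is homogeneous of degree one, and $\partial_k\bar G=R_k(\phi^*_\lambda)$ on $\Lambda$. For $j\ne k$, the number $W_{jk}=\partial_j\partial_k\bar G\ge0$ is the rate at which the error of class $k$ grows with the cost of class $j$. The *competition graph* $\Gamma(\lambda)$ has vertex set $[K]$ and joins $j$ to $k$ when $W_{jk}(\lambda)>0$.

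**Lemma 1.** *Under Assumption 1, $\nabla^2G(\lambda)\prec0$ if and only if $\Gamma(\lambda)$ is connected. If this holds throughout $\Lambda$, then $\alpha(\lambda)=\nabla G(\lambda)$ is a $C^1$ diffeomorphism of $\Lambda$ onto an open set $\mathcal U$, and $\phi_\lambda^*$ solves (1) at the level $\alpha(\lambda)$.*

The strict concavity assumption of Tian and Feng therefore says that the graph is connected. We need one more degree of connectivity.

**Assumption 2 (No cut vertex).** $K\ge3$, and for every $\lambda\in\Lambda$ the graph $\Gamma(\lambda)$ is 2-connected. That is, it is connected and stays connected after any one vertex is deleted.

### 2.2 Reweighted classifiers

A *score* is any measurable map $q$ from the feature space to the probability simplex. Its reweighted classifiers are
$$\phi^q_\lambda=\arg\max_k\lambda_kq_k/\pi_k,\qquad \mathcal H(q)=\{\phi^q_\lambda:\lambda\in(0,\infty)^{K-1}\}.$$
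Let $\mathcal T(q)$ be the set of scores (2). Then $\mathcal H(p)=\mathcal H(q)$ for all $p\in\mathcal T(q)$.

We allow random mixtures. Let $\mathcal C_q$ be the closed convex hull of the error vectors $(R_k(\phi))_{k\le K}$ with $\phi\in\mathcal H(q)$. With $\inf\emptyset=\infty$, define
$$J_q(\alpha)=\inf\{v_K:\ v\in\mathcal C_q,\ v_k\le\alpha_k\text{ for all }k<K\},\qquad \mathcal R_q(\lambda)=\inf_{\phi\in\mathcal H(q)}\operatorname{Reg}_\lambda(\phi).$$
For $B\subseteq\Lambda$, we compare three losses:
$$\begin{aligned}
\operatorname{Vol}_q(B)&=\int_{\alpha(B)}\min\{1,J_q(\alpha)-J^*(\alpha)\}\,d\alpha,\\
\operatorname{Tune}_q(B)&=\int_B\mathcal R_q(\lambda)\,d\lambda,\\
\operatorname{Temp}_q(B)&=\inf_{p\in\mathcal T(q)}\int_B\operatorname{Reg}_\lambda(\phi^p_\lambda)\,d\lambda .
\end{aligned}$$
The first measures the volume between the optimal ROC surface and the convexified ROC surface of $q$. In the second, an oracle chooses new weights for every problem. In the third, the score is recalibrated once and then used with no tuning. Clearly $\operatorname{Tune}_q\le\operatorname{Temp}_q$.

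Finally, for compact $B$, let $\mathcal X_{jk}(B)$ be the region swept out by the optimal boundary between classes $j$ and $k$. It consists of those $x$ at which both $j$ and $k$ maximize $\lambda_i\eta_i(x)/\pi_i$ for some $\lambda\in B$. Put
$$\mathcal E(p;B)=\sum_{j<k}\mathbb E\Big[\min\Big\{1,\Big(\log\frac{p_j}{p_k}-\log\frac{\eta_j}{\eta_k}\Big)^2\Big\};\ X\in\mathcal X_{jk}(B)\Big],$$
where the minimum is read as $1$ if $p_jp_k=0$. Set $\operatorname{Odds}_q(B)=\inf_{p\in\mathcal T(q)}\mathcal E(p;B)$.

## 3 Theory

### 3.1 The lower bound

**Theorem 1 (Tuning cannot beat temperature scaling).** *Suppose Assumptions 1 and 2 hold, and let $\Lambda_0\subset\Lambda$ be compact. There is a constant $C$ such that every score $q$ satisfies*
$$\operatorname{Temp}_q(\Lambda_0)+\operatorname{Odds}_q(\Lambda_0)\le C\min\{\operatorname{Tune}_q(\Lambda),\operatorname{Vol}_q(\Lambda)\}.$$
*If $\Lambda=(0,\infty)^{K-1}$, then for each $\zeta>0$ there is $c_\zeta>0$ such that every score satisfies*
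$$\operatorname{Vol}_q(\Lambda)\ge c_\zeta\inf_{p\in\mathcal T(q)}\mathbb E\big[\|p(X)-\eta(X)\|^2;\ \min_k\eta_k(X)\ge\zeta\big].\tag{3}$$

**Remark 1.** The set $\Lambda$ may be arbitrarily small. Solving (1) on any open set of levels already determines the score, up to (2), on the boundaries that those problems use.

### 3.2 The upper bound

**Theorem 2 (Sharpness).** *Suppose Assumption 1 holds and $\Gamma(\lambda)$ is connected throughout $\Lambda$. For compact $\Lambda_0\subset\Lambda$, there is a constant $C$ such that every score satisfies*
$$\operatorname{Vol}_q(\Lambda_0)\le C\operatorname{Tune}_q(\Lambda),\qquad \operatorname{Vol}_q(\Lambda_0)\le C\inf_{p\in\mathcal T(q)}\mathbb E\|p(X)-\eta(X)\|^2 .$$

Under both assumptions, $\operatorname{Vol}$, $\operatorname{Tune}$ and $\operatorname{Temp}$ are therefore equivalent for every score, up to constants and a slight enlargement of the (connected) set of costs.

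### 3.3 Multi-class NP oracle properties

A *reweighting algorithm* first fits a score $\hat q$ without using $\alpha$. For each $\alpha$, it then returns a classifier $\hat\phi_\alpha$ whose error vector lies in $\mathcal C_{\hat q}$. The second step is unrestricted, apart from measurability, and may even use the true distribution. A false report of infeasibility counts as $\operatorname{err}_\alpha=1$. The algorithms NPMC-CX and NPMC-ER of Tian and Feng have this form whenever the costs they select are positive.

The *empirical rule* uses $n$ fresh observations from each class. Among mixtures of $\mathcal H(\hat q)$ with empirical errors $\hat R_k\le\alpha_k$ for all $k<K$, it minimizes $\hat R_K$. If there is no such mixture, it reports infeasibility.

**Theorem 3 (Necessary and sufficient condition).** *Suppose Assumptions 1 and 2 hold, and let $\Lambda_0\subset\Lambda$ be compact. Write $\mathcal B(\hat q)=\inf_{p\in\mathcal T(\hat q)}\mathbb E_X\|p(X)-\eta(X)\|^2$.*

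*(i) Every reweighting algorithm satisfies*
$$\sup_{\alpha\in\mathcal U}\mathbb E\operatorname{err}_\alpha(\hat\phi_\alpha)\ge\int_{\mathcal U}\mathbb E\operatorname{err}_\alpha(\hat\phi_\alpha)\,d\alpha\ge c\,\mathbb E\operatorname{Odds}_{\hat q}(\Lambda_0).$$

*(ii) The empirical rule satisfies*
$$\int_{\alpha(\Lambda_0)}\mathbb E\operatorname{err}_\alpha(\hat\phi_\alpha)\,d\alpha\le C\{\mathbb E\,\mathcal B(\hat q)+n^{-1/2}\}.$$

*(iii) Let $\Lambda=(0,\infty)^{K-1}$, and let $\min_k\eta_k(X)>0$ almost surely. Given fitted scores $\hat q_n$, some reweighting algorithm has $\operatorname{err}_\alpha(\hat\phi_\alpha)=o_{\mathbb P}(1)$ at every $\alpha\in\mathcal U$ if and only if $\mathcal B(\hat q_n)=o_{\mathbb P}(1)$.*

In the setting of (iii), the consistency assumption of Tian and Feng can thus be relaxed by the $K$ free parameters in (2), and no further.

### 3.4 Necessity of the graph condition

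**Theorem 4 (A cut vertex destroys the lower bound).** *Suppose Assumption 1 holds, and near $\lambda^0\in\Lambda$ the graph $\Gamma(\lambda)$ is a fixed connected graph with a cut vertex. There are a score $q$ and a neighborhood $\Lambda'$ of $\lambda^0$ such that*
$$\operatorname{Tune}_q(\Lambda')=\operatorname{Vol}_q(\Lambda')=0,$$
*while $\operatorname{Temp}_q(\Lambda_0)>0$ and $\operatorname{Odds}_q(\Lambda_0)>0$ for every closed ball $\Lambda_0\subset\Lambda'$ of positive radius.*

Each $W_{jk}$ is continuous, so the graph is locally constant on a dense open subset of $\Lambda$. For $K\ge3$ and $\nabla^2G\prec0$, Theorems 1 and 4 therefore settle the local question outside a nowhere dense set of costs.

## 4 Examples

We use the following consequence of Theorem 1. Suppose $\operatorname{Tune}_q$ vanishes on an open ball, and let $B$ be a closed ball inside it. Then $\operatorname{Odds}_q(B)=0$. Finite-dimensional spaces of functions are closed under convergence in measure. Hence $\log(\eta_j/\eta_k)$ is almost surely an affine function of $\log(q_j/q_k)$ on $\mathcal X_{jk}(B)$. If this is impossible for every ball $B$, then the continuous function $\mathcal R_q$ is positive on a dense open set of costs. By (5) below, $J_q>J^*$ on a dense open subset of $\mathcal U$.

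### 4.1 Perfect binary rankings

In the example of Section 1.1,
$$R_k(\phi^*_\lambda)=\tfrac12\sum_{j\ne k}\Phi\big(\log(\lambda_j/\lambda_k)-\tfrac12\big),$$
where $\Phi$ is the standard normal distribution function. Both assumptions hold on the whole orthant, and the graph is a triangle. Since $z$ is not an affine function of $z^3$ on any interval, $J_q>J^*$ on a dense open subset of $\mathcal U$. Neither mixing nor unlimited tuning data repairs the score.

### 4.2 Gaussian classes and label noise

Let $X\mid Y=k\sim N(\mu_k,\Sigma)$, with $K\ge3$, $\Sigma\succ0$ and affinely independent means. This includes the main simulation of Tian and Feng. Here $1-R_k(\phi^*_\lambda)$ is an orthant probability of a nondegenerate Gaussian vector, with thresholds $\log(\lambda_j/\lambda_k)$. It is smooth, and its derivative in each threshold is nonzero. The graph is therefore complete on the whole orthant, and all of Theorem 3 applies.

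A consistent learner trained on noisy labels converges to $q=M\eta$, where $M$ is the noise matrix. Suppose all entries of $M$ are positive. Then $\log(q_j/q_k)$ is bounded and real-analytic, while $\log(\eta_j/\eta_k)$ is a nonconstant affine function of $x$. Each $\mathcal X_{jk}(B)$ contains an open set, and an affine relation there would extend to the whole space, which is impossible.

Hence $J_q>J^*$ on a dense open subset of $\mathcal U$. This holds for arbitrarily weak noise, for label smoothing, and when the weights are tuned on clean labels. With two classes and $M_{11}+M_{22}>1$, the noisy posterior is increasing in the true one, so clean tuning loses nothing.

## 5 Discussions

### 5.1 Summary

Connectivity of the competition graph is the strict concavity used by Tian and Feng. When the graph is 2-connected, a score that solves NPMC problems by reweighting is already a posterior estimate up to temperature scaling, with a loss that is quadratic in the remaining error. Any other distortion has to be corrected in the score itself, because the choice of costs cannot correct it.

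### 5.2 Future research directions

(i) Our results concern reweighting with $K-1$ constraints at feasible levels. We do not treat fewer constraints or the detection of infeasibility.

(ii) We keep $K$ fixed. The best dependence of the constants on the graph is open.

(iii) Confusion matrix control uses full cost matrices, which can undo linear distortions. We expect projective maps to replace (2) there, but we have not proved this.

---

# Supplementary Materials

## S.1 Technical Lemmas and Propositions

We work on the logarithmic scale. Put $f_k=\eta_k/\pi_k$, $u_k=\log f_k$ and $s_k=\log(q_k/\pi_k)$, allowing the value $-\infty$. The function $f_k$ is the density of class $k$ with respect to the law of $X$. For $y,b\in\mathbb R^K$, define
$$\phi_y=\arg\max_k(u_k-y_k),\qquad \psi_b=\arg\max_k(s_k-b_k),\qquad \lambda_k(y)=e^{y_K-y_k}.$$
Then $\phi_y=\phi^*_{\lambda(y)}$ and $\mathcal H(q)=\{\psi_b:b\in\mathbb R^K\}$. Set
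$$\gamma_y(x,k)=\max_j\{u_j(x)-y_j\}-\{u_k(x)-y_k\},\qquad \rho_y(\phi)=\mathbb E\min\{1,\gamma_y(X,\phi(X))\}.$$
The regret of label $k$ at $x$ is $(1-e^{-\gamma_y(x,k)})\max_j\lambda_jf_j(x)$, and $1\le\max_jf_j\le1/\min_j\pi_j$. Hence, uniformly for bounded $y$,
$$c\,\rho_y(\phi)\le\operatorname{Reg}_{\lambda(y)}(\phi)\le C\rho_y(\phi).\tag{4}$$
The map $y\mapsto(\lambda(y),y_K)$ is a diffeomorphism. On relatively compact sets, we may therefore replace integrals in $\lambda$ by integrals in $y$, with $y_K$ restricted to a fixed interval, at the price of constants.

**Lemma 2 (Duality).** *Suppose Assumption 1 holds and the graph is connected throughout $\Lambda$. For $\lambda\in\Lambda$ and $\alpha=\alpha(\lambda)$,*
$$J_q(\alpha)-J^*(\alpha)=\sup_\mu\{\mathcal R_q(\mu)-D(\mu,\lambda)\}\ge\mathcal R_q(\lambda),\tag{5}$$
*where $D(\mu,\lambda)=G(\lambda)+\nabla G(\lambda)^T(\mu-\lambda)-G(\mu)$. The expression in braces is concave in $\mu\in(0,\infty)^{K-1}$. Moreover, every $\phi$ with error vector in $\mathcal C_q$ satisfies*
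$$0\le\mathcal R_q(\lambda)\le(1+\|\lambda\|_1)\operatorname{err}_\alpha(\phi)\le1+\|\lambda\|_1.\tag{6}$$

**Lemma 3 (Mass near the boundaries).** *Suppose Assumption 1 holds.*

*(a) Uniformly for $y$ in a compact subset of $\{y:\lambda(y)\in\Lambda\}$, we have $\mathbb P(0<\gamma_y(X,k)\le t)\le Ct$ for all $k$ and all $t>0$.*

*(b) Let $\lambda(y^0)\in\Lambda$. For each sufficiently small $r\in(0,1)$, there is $\kappa>0$ such that every edge $(j,k)$ of $\Gamma(\lambda(y^0))$ and every closed interval $I\subseteq y^0_{jk}+[-2r,2r]$ satisfy*
$$\mathbb P\big(u_{jk}\in I,\ \ u_{ki}\ge y^0_{ki}+3r\text{ for all }i\ne j,k\big)\ge\kappa|I|.$$

**Lemma 4 (Small regret preserves order).** *In the setting of Lemma 3(b), let $y,y'\in y^0+[-r,r]^K$, let $b,b'\in\mathbb R^K$, and let $e$ be an edge. If*
$$y_e-y'_e>\sqrt{8/\kappa}\,\Big(\sqrt{\rho_y(\psi_b)}+\sqrt{\rho_{y'}(\psi_{b'})}\Big),$$
*then $b_e>b'_e$.*

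The next lemma is a local version of the familiar link between integrated cost-sensitive regret and proper scoring rules (Schervish, 1989).

**Lemma 5 (Regret and squared error).** *Let $B,B'\subset(0,\infty)^{K-1}$ be compact, with $B$ in the interior of $B'$. Every score $p$ satisfies*
$$c\,\mathcal E(p;B)\le\int_{B'}\operatorname{Reg}_\lambda(\phi_\lambda^p)\,d\lambda\le C\,\mathbb E\|p(X)-\eta(X)\|^2.$$

The main step is the following proposition.

**Proposition 1 (Rigidity of order-preserving maps).** *Let $\Gamma$ be a 2-connected graph on $[K]$, with $K\ge3$. Put $Q=[-12,12]^K$ and $Q'=[-1/8,1/8]^K$. Let $b:Q\to\mathbb R^K$ and $\delta:Q\to[0,\infty)$ be measurable, with $\int_Q\delta^2\le\epsilon$ for some $\epsilon>0$. Suppose that, for every edge $e$ and all $y,y'\in Q$,*
$$y_e-\delta(y)>y'_e+\delta(y')\quad\Longrightarrow\quad b_e(y)>b_e(y').\tag{7}$$
*Then there are $\tau>0$ and $a\in\mathbb R^K$ such that*
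$$\int_{Q'}\langle b(y)/\tau-y-a\rangle^2\,dy\le C\epsilon,$$
*where $C$ depends only on $K$.*

## S.2 Proofs

### S.2.1 Proof of lemmas

**Proof of Lemma 1.** Homogeneity gives $\sum_j\lambda_j\partial_j\partial_k\bar G=0$. Therefore, with $v_K=0$,
$$-v^T\nabla^2G(\lambda)v=\sum_{j<k}\lambda_j\lambda_kW_{jk}\,(v_j/\lambda_j-v_k/\lambda_k)^2.$$
This Laplacian form, familiar from semi-discrete transport (Kitagawa et al., 2019), is positive definite exactly when the graph is connected.

In that case $\nabla G$ is a local diffeomorphism. It is also injective on $\Lambda$. Indeed, equal gradients at two points would make the concave function $G$ affine between them, contradicting $\nabla^2G\prec0$ at the endpoints.

Finally, $\phi^*_\lambda$ meets the constraints at $\alpha=\alpha(\lambda)$ with equality, and every feasible $\phi$ has $R_K(\phi)\ge G(\lambda)-\lambda^T\alpha=R_K(\phi^*_\lambda)$. ∎

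**Proof of Lemma 2.** The function
$$G(\mu)+\mathcal R_q(\mu)=\min_{v\in\mathcal C_q}\Big\{v_K+\sum_{k<K}\mu_kv_k\Big\}$$
is concave and extends continuously to the closed orthant. Since $\mathcal C_q$ is compact and convex, the minimax theorem gives
$$J_q(\alpha)=\sup_\mu\{G(\mu)+\mathcal R_q(\mu)-\mu^T\alpha\}.$$
Subtracting $J^*(\alpha)=G(\lambda)-\lambda^T\alpha$ proves (5). For (6), use
$$\mathcal R_q(\lambda)\le\sum_{k=1}^K\lambda_k\{R_k(\phi)-R_k(\phi^*_\lambda)\}$$
and note that each difference is at most $\operatorname{err}_\alpha(\phi)$. ∎

**Proof of Lemma 3.** (a) It suffices to consider small $t$. The event is contained in $\{\phi_{y-2t\mathbf e_k}=k\}\setminus\{\phi_y=k\}$. These two sets are nested, so the difference has class-$k$ probability $R_k(\phi_y)-R_k(\phi_{y-2t\mathbf e_k})\le Ct$. On the event we have $f_k\ge c$, which gives the claim.

(b) Let $z(t)-y^0$ have $k$-th coordinate $0$, $j$-th coordinate $t$, and all other coordinates $-3r$. The sets $A_t=\{\phi_{z(t)}=k\}$ increase with $t$. If $r$ is small, continuity of $W_{jk}$ shows that their class-$k$ probability has derivative at least $c$ on $|t|\le2r$.

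For $I=y^0_{jk}+[t_1,t_2]$, the set $A_{t_2}\setminus A_{t_1}$ is contained in the stated event. Its probability is at least $\pi_kc(t_2-t_1)$. ∎

**Proof of Lemma 4.** Let $e=(j,k)$ and $h=y_e-y'_e\in(0,4r]$. Let $S$ be the event of Lemma 3(b) for $I=[y'_e+h/4,\ y_e-h/4]$, so that $\mathbb P(S)\ge\kappa h/2$. On $S$, every label other than $k$ has $\gamma_y\ge h/4$, and every label other than $j$ has $\gamma_{y'}\ge h/4$.

Suppose $b_e\le b'_e$. Then no $x$ has both $\psi_b(x)=k$ and $\psi_{b'}(x)=j$. Such an $x$ would have $s_j,s_k$ finite and $b'_e\le s_e(x)\le b_e$, with one inequality strict by the tie rule. Hence
$$\rho_y(\psi_b)+\rho_{y'}(\psi_{b'})\ge\kappa h^2/8,$$
which contradicts the hypothesis. ∎

**Proof of Lemma 5.** For the lower bound, fix $x\in\mathcal X_{jk}(B)$. Choose $y^x$ with $y^x_K=0$ and $\lambda(y^x)\in B$ at which $j$ and $k$ tie for the maximum. Let $\xi=\log(p_j/p_k)-\log(\eta_j/\eta_k)$ at $x$. After exchanging $j$ and $k$ if needed, we have $\xi\ge0$, where $\xi=\infty$ if $p_k=0$. We may assume $\xi>0$.

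For a small fixed $r$, put $h=r\min\{1,\xi\}$ and consider $y=y^x+z$ with
$$z_k\in[-r,0],\qquad z_{jk}\in[h/4,h/2],\qquad z_i\in[r,2r]\quad(i\ne j,k).$$
These points have $\lambda(y)\in B'$ and total volume $r^{K-1}h/4$. At each of them $\phi^p_{\lambda(y)}(x)\ne k$, while every label other than $k$ has $\gamma_y\ge h/4$. Integrating over $y$ and $x$, and using (4), gives the lower bound.

For the upper bound, fix $x$ and put $\varepsilon=\|p(x)-\eta(x)\|$. If $\phi^*_\lambda(x)=j$ and $\phi^p_\lambda(x)=k\ne j$, then $f_j\ge c$ and the regret at $x$ satisfies $0\le\lambda_jf_j-\lambda_kf_k\le C\varepsilon$. With the other coordinates of $y$ fixed, this confines $y_j$ to a set of length at most $C\varepsilon$. The integrated regret at $x$ is therefore at most $C\varepsilon^2$. ∎

### S.2.2 Proof of Proposition 1

Call $y\in Q$ *$t$-good* if $\delta(y)<t/(4K)$, and let $\theta(t)$ be the volume of the remaining points. Then
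$$\theta(t)\le16K^2\epsilon/t^2,\qquad\int_0^\infty t\,\theta(t)\,dt\le8K^2\epsilon.\tag{8}$$
Put $t_0=40K\sqrt\epsilon$, so that $\theta(t_0)\le1/100$. We may assume $t_0\le1/20$, since otherwise the claim holds with a large $C$.

**Step 1: a monotone link for each edge.** Orient each edge and define the nondecreasing function
$$g_e(w)=\sup\{b_e(y):\ y\in Q,\ y_e+\delta(y)<w\}.$$
For the reversed edge $\bar e$, put $g_{\bar e}(w)=-g_e(-w)$. By (7), in either orientation,
$$g_e(y_e-t)\le b_e(y)\le g_e(y_e+t)\qquad\text{whenever }\delta(y)<t.\tag{9}$$
There are $t_0$-good points with $y_e\ge8$ and with $y_e\le-8$, so $g_e$ is finite on $[-6,6]$.

For $|w|\le4$ and $0\le h\le4$, define the increment
$$\Delta_e(w,h)=g_e(w+h/2)-g_e(w-h/2).$$
Reversing $e$ only replaces $w$ by $-w$. The two slabs of $Q$ on which $y_e-w$ lies in $[0.1,0.4]$ and in $[-0.4,-0.1]$ each have volume greater than $1$, so both contain $t_0$-good points. By (7) and (9),
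$$\Delta_e(w,1)>0.\tag{10}$$

**Step 2: increments on different edges are comparable.** Let $w,w'$ be independent and uniform on $[-4,4]$. We claim that for any edges $e,e'$, any $t\in(0,1]$ and any $h\in[0,4-t]$,
$$\mathbb P\{\Delta_e(w,h+t)<\Delta_{e'}(w',h)\}\le4\theta(t).\tag{11}$$

First take distinct edges, and allow $h\le4-t/2$. In a 2-connected graph, any two edges lie on a common cycle (Whitney, 1932). Orient such a cycle coherently, let $\ell\le K$ be its length, and put $t'=t/(4K)$. Choose $v\in[0,4]^K$ with
$$v_{e'}=h+2t',\qquad v_e=-h-2(\ell-1)t',\qquad v_f=2t'\ \text{ for the other edges $f$ of the cycle}.$$
This is possible because the prescribed differences sum to zero.

Suppose $y^\pm=z\pm v/2$ are both $t$-good. By (7), $b_f(y^+)>b_f(y^-)$ on the other edges. Differences around a cycle sum to zero, so
$$b_e(y^-)-b_e(y^+)\ge b_{e'}(y^+)-b_{e'}(y^-).$$
Apply (9) with $t'$. The left side is at most $\Delta_e(z_e,h+t/2)$, and the right side is at least $\Delta_{e'}(z_{e'},h)$.

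Now choose $z$ at random. The edges $e,e'$ form a forest on $[K]$. Give one vertex in each component an independent uniform value in $[-1,1]$, and determine the other coordinates by $z_e=w$ and $z_{e'}=w'$. Then $z\in[-9,9]^K$ has density at most $1$, and $y^\pm\in Q$. Consequently,
$$\mathbb P\{\Delta_e(w,h+t/2)<\Delta_{e'}(w',h)\}\le2\theta(t).$$
For arbitrary $e,e'$, apply this twice through an edge distinct from both. This proves (11).

**Step 3: the median increment is nearly linear.** Fix an edge $e_0$, and let $m(h)$ be the smallest median of $\Delta_{e_0}(w,h)$. Set $m(h)=0$ for $h<0$. The function $m$ is nondecreasing. By independence and (11), for every edge $e$, every $h\in[0,3]$ and every $t\in(0,1]$,
$$m(h-t)\le\Delta_e(w,h)\le m(h+t)\tag{12}$$
with probability at least $1-16\theta(t)$. Thus (12) fails on a subset of $[-4,4]$ of length at most $128\theta(t)$.

Put $\tau=m(2)/2$. By (10) and (12) with $h=1$ and $t=t_0$, we have $\tau>0$.

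For $h_1,h_2\ge0$ with $h_1+h_2\le3$ and $|w|\le2$,
$$\Delta_e(w,h_1+h_2)=\Delta_e(w-h_2/2,h_1)+\Delta_e(w+h_1/2,h_2).$$
Since $3\cdot128\,\theta(t_0)<4$, some $w\in[-2,2]$ makes (12) hold for all three terms with $t=t_0$. Taking $h_i=x_i\pm t_0$ gives
$$m(x_1+x_2-3t_0)\le m(x_1)+m(x_2)\le m(x_1+x_2+3t_0)\tag{13}$$
for $x_1,x_2\ge0$ with $x_1+x_2\le5/2$. If some $x_i<t_0$, the left inequality follows directly from monotonicity.

Let $\omega=m(6t_0)$ and $N=\lfloor2/(9t_0)\rfloor$. Iterating the right inequality in (13) gives $N\omega\le m(9Nt_0-3t_0)\le m(2)$. Hence $\omega\le18\tau t_0$.

The left inequality with $x_2=6t_0$, together with monotonicity, gives $m(x+3t_0)\le m(x)+\omega$ for all $x\le2$. Substituting this into (13), we obtain
$$|m(x_1+x_2)-m(x_1)-m(x_2)|\le\omega\qquad(x_1,x_2\ge0,\ x_1+x_2\le2).$$

Put $\chi(h)=m(h)-\tau h$ and $Z=\sup_{[0,2]}|\chi|<\infty$, and note that $\chi(2)=0$. For $h\le1$, doubling gives $|\chi(h)|\le(Z+\omega)/2$. For $h\ge1$, we have $|\chi(h)|\le|\chi(2-h)|+\omega$. It follows that
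$$Z\le3\omega\le54\tau t_0.\tag{14}$$

**Step 4: return to $b$.** Let $t_0\le t\le1/4$. By (12), (14) and Fubini's theorem, the pairs $(w_1,w_2)\in[-1/2,1/2]^2$ with
$$|g_e(w_1)-g_e(w_2)-\tau(w_1-w_2)|>55\tau t$$
have area at most $256\theta(t)$.

Let $y,y'$ be independent and uniform on $Q'$, and put $F(y)=b(y)/\tau-y$. Suppose both points are $t$-good, and neither $(y_e+t,\,y'_e-t)$ nor $(y_e-t,\,y'_e+t)$ is one of these exceptional pairs. Then (9) gives $|F_e(y)-F_e(y')|\le57t$.

The pair $(y_e,y'_e)$ has bounded density. A union bound over edges, followed by summation along paths in $\Gamma$, therefore yields
$$\mathbb P\{\langle F(y)-F(y')\rangle>57Kt\}\le C\theta(t).$$
Integrating this tail bound and using (8), we get
$$\mathbb E\langle F(y)-F(y')\rangle^2\le(57Kt_0)^2+C\int_0^\infty t\,\theta(t)\,dt\le C\epsilon.$$
Fix a value of $y'$ at which the conditional expectation is at most $C\epsilon$, and take $a=F(y')$. ∎

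### S.2.3 Proof of theorems

**Proof of Theorem 1.** Shrinking $\Lambda$ only strengthens the claim. We may therefore replace it by a connected open set that contains $\Lambda_0$ and has compact closure in the original $\Lambda$. Lemmas 1 and 2 then give $\operatorname{Tune}_q(\Lambda)\le C\operatorname{Vol}_q(\Lambda)$. By Lemma 5, $\operatorname{Odds}_q(\Lambda_0)$ is at most a constant times $\operatorname{Temp}_q$ of a slightly larger compact set. It suffices to prove, for every compact $\Lambda_0\subset\Lambda$, that
$$\operatorname{Temp}_q(\Lambda_0)\le C\operatorname{Tune}_q(\Lambda).\tag{15}$$

Put $U=\{y:\lambda(y)\in\Lambda,\ |y_K|<2\}$ and $U_0=\{y:\lambda(y)\in\Lambda_0,\ |y_K|\le1\}$. Choose a compact connected set $U_1\subset U$ and $r_1\in(0,1/2)$ with $U_0+[-r_1,r_1]^K\subseteq U_1$.

Fix $\epsilon>\operatorname{Tune}_q(\Lambda)$. We may assume $\epsilon$ is small, because the left side of (15) is bounded. Countably many classifiers $\psi_b$ have error vectors that are dense among those of $\mathcal H(q)$. We can therefore choose nearly optimal $b(y)$ measurably, and (4) gives
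$$\int_U\rho_y(\psi_{b(y)})\,dy\le C\epsilon.\tag{16}$$

**Step 1: local temperatures.** Around each point of $U_1$, take a cube in $U$ on which Lemma 4 applies. There (7) holds with $\delta(y)^2=(8/\kappa)\rho_y(\psi_{b(y)})$. After translation and rescaling, Proposition 1 applies.

By compactness, finitely many open inner cubes $Q_i$ cover $U_1$. Their intersection graph is connected because $U_1$ is. For each $i$, we obtain $(\tau_i,a_i)$ such that
$$d_i(y)=\langle b(y)/\tau_i-y-a_i\rangle\qquad\text{satisfies}\qquad\int_{Q_i}d_i^2\le C\epsilon.$$

**Step 2: a single temperature.** Suppose $Q_i\cap Q_j\ne\emptyset$. By Markov's inequality, the intersection contains points $y,y'$ with $\operatorname{osc}(y-y')\ge c$, at both of which $d_i$ and $d_j$ are at most $C\sqrt\epsilon$. Then
$$\operatorname{osc}(b(y)-b(y'))=\tau_i\{\operatorname{osc}(y-y')+O(\sqrt\epsilon)\},$$
and the same holds with $j$ in place of $i$. Hence $\tau_j/\tau_i=1+O(\sqrt\epsilon)$.

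For $z\in U$ with $d_j(z)<1$, write $\{b(z)-b(y)\}/\tau_j=z-y+v$, where $\operatorname{osc}(v)\le d_j(z)+C\sqrt\epsilon$. We have
$$\frac{b(z)}{\tau_i}-z-a_i=\Big(\frac{b(y)}{\tau_i}-y-a_i\Big)+\Big(\frac{\tau_j}{\tau_i}-1\Big)(z-y)+\frac{\tau_j}{\tau_i}v.$$
It follows that $d_i\le C(d_j+\sqrt\epsilon)$ throughout $U$, the case $d_j(z)=1$ being trivial. Chaining over the cover, the pair $(\tau,a)=(\tau_1,a_1)$ and the function $d=d_1$ satisfy
$$\int_{U_1}d^2\le C\epsilon.\tag{17}$$

**Step 3: regret of the tempered score.** Let $p_k\propto\pi_ke^{-a_k}(q_k/\pi_k)^{1/\tau}$. Then $p\in\mathcal T(q)$, and
$$\tilde\phi_y:=\phi^p_{\lambda(y)}=\arg\max_k(s_k/\tau-a_k-y_k).$$
For $y\in U_0$ and $0<t<r_1$, define the event
$$A(y,k,t)=\big\{\tilde\phi_y(X)=k,\ \ 2t<\min\{\gamma_y(X,k),2r_1\}\le4t\big\}.$$
For a given $X$, the admissible values of $t$ fill an interval of length $\min\{\gamma_y(X,k),2r_1\}/4$. Hence
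$$\rho_y(\tilde\phi_y)\le\frac2{r_1}\sum_k\int_0^{r_1}\mathbb P(A(y,k,t))\,dt.$$
We always have $\mathbb P(A(y,k,t))\le Ct$. This follows from Lemma 3(a) when $t<r_1/2$, and it is trivial otherwise.

Put $z=y-t\mathbf e_k\in U_1$. On $A(y,k,t)$ we have $\gamma_z(X,k)>t$, and $k$ maximizes $s_i/\tau-a_i-z_i$ with a margin of at least $t$. If $d(z)<t$, this margin forces $\psi_{b(z)}(X)=k$. Therefore
$$\mathbb P(A(y,k,t))\le\mathbb P\{\gamma_z(X,\psi_{b(z)}(X))>t\}+Ct\,\mathbf 1\{d(z)\ge t\}.$$
Integrate first in $y$, using the translation $y\mapsto z$, and then in $t$. By (16) and (17),
$$\int_{U_0}\rho_y(\tilde\phi_y)\,dy\le C\int_{U_1}\{\rho_z(\psi_{b(z)})+d(z)^2\}\,dz\le C\epsilon.$$
Using (4) and letting $\epsilon\downarrow\operatorname{Tune}_q(\Lambda)$ proves (15).

**Step 4: proof of (3).** If $\min_k\eta_k(x)\ge\zeta$, all classes tie at the costs $\lambda_k=f_K(x)/f_k(x)$. These costs lie in a compact set $\Lambda_0$ that depends only on $\zeta$ and $\pi$. Such an $x$ belongs to every $\mathcal X_{jk}(\Lambda_0)$.

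If all the log-odds errors at $x$ are at most $\xi\le1$, then $e^{-\xi}\le p_k/\eta_k\le e^\xi$ for every $k$, so $\|p-\eta\|\le C\xi$. Otherwise we use $\|p-\eta\|^2\le2$. The expectation in (3) is thus at most $C\mathcal E(p;\Lambda_0)$. ∎

**Proof of Theorem 2.** Choose $r>0$ so that the closed $3r$-neighborhood $\Lambda_1$ of $\Lambda_0$ lies in $\Lambda$. We show that $\operatorname{Vol}_q(\Lambda_0)\le C\operatorname{Tune}_q(\Lambda_1)$. The second claim then follows from $\operatorname{Tune}_q\le\operatorname{Temp}_q$ and Lemma 5. Since $\operatorname{Vol}_q\le1$, we may assume that $\operatorname{Tune}_q(\Lambda_1)$ is small.

The function $G+\mathcal R_q$ is concave and $G$ is $C^2$. For $\mu$ within $2r$ of $\Lambda_0$, there is therefore a vector $\ell$ with $\|\ell\|\le\sqrt K$ such that
$$0\le\mathcal R_q(\mu+v)\le\mathcal R_q(\mu)+\ell^Tv+M\|v\|^2\qquad(\|v\|\le r).$$
Here $M\ge\sqrt K/(2r)$ does not depend on $q$. Taking $v=-\ell/(2M)$ gives $\|\ell\|^2\le4M\mathcal R_q(\mu)$. Thus $\sigma=\sqrt{\mathcal R_q}$ satisfies
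$$\sigma(\mu+v)\le\sigma(\mu)+\sqrt M\|v\|.$$
In particular, since $\int_{\Lambda_1}\sigma^2$ is small, $\sigma$ is uniformly small within distance $r$ of $\Lambda_0$.

Fix $\lambda\in\Lambda_0$. By Lemma 1, $D(\mu,\lambda)\ge c\|\mu-\lambda\|^2$ when $\|\mu-\lambda\|\le r$. The concave function in (5) is nonnegative at $\lambda$ and negative on the sphere of radius $r$ around it. Its maximum is therefore attained at a point $\mu$ inside the sphere, and
$$J_q(\alpha(\lambda))-J^*(\alpha(\lambda))\le\sigma(\mu)^2,\qquad\|\mu-\lambda\|\le C\sigma(\mu).$$
On the ball $\|\nu-\mu\|\le\sigma(\mu)/(2\sqrt M)$, we have $\sigma(\mu)/2\le\sigma(\nu)\le3\sigma(\mu)/2$ and $\|\nu-\lambda\|\le C\sigma(\nu)$. Hence
$$\sigma(\mu)^2\le C\int_{\Lambda_1\cap\{\sigma>0\}}\sigma(\nu)^{2-(K-1)}\,\mathbf 1\{\|\nu-\lambda\|\le C\sigma(\nu)\}\,d\nu.$$
The integral of the right side over $\lambda$ is at most $C\int_{\Lambda_1}\sigma^2$. The Jacobian of $\alpha(\cdot)$ is bounded on $\Lambda_0$, which completes the proof. ∎

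**Proof of Theorem 3.** (i) Take a connected open set $\Lambda'\supset\Lambda_0$ with compact closure in $\Lambda$. By (6) and Lemma 1,
$$\operatorname{Tune}_{\hat q}(\Lambda')\le C\int_{\mathcal U}\operatorname{err}_\alpha(\hat\phi_\alpha)\,d\alpha.$$
Apply Theorem 1 on $\Lambda'$ and take expectations. The first inequality holds because $\mathcal U\subseteq[0,1]^{K-1}$.

(ii) Given $\hat q$, the sets $\{\phi=k\}$ with $\phi\in\mathcal H(\hat q)$ are preimages of lower orthants under $x\mapsto(\hat q_j/\hat q_k)_{j\ne k}$, defined on $\{\hat q_k>0\}$. Their VC dimension is at most $K-1$. Put
$$\Delta=1/n+\max_k\sup_{\phi\in\mathcal H(\hat q)}|\hat R_k(\phi)-R_k(\phi)|.$$
The uniform law for VC classes gives $\mathbb E\Delta\le Cn^{-1/2}$.

If $J_{\hat q}(\alpha-\Delta\mathbf 1)<\infty$, take a mixture whose errors are within $1/n$ of a minimizing vector. This mixture satisfies the empirical constraints. Consequently, for $\alpha\in\mathcal U$,
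$$\operatorname{err}_\alpha(\hat\phi_\alpha)\le\min\{1,\ J_{\hat q}(\alpha-\Delta\mathbf 1)-J^*(\alpha)+2\Delta\}.\tag{18}$$
The function $J^*$ is locally Lipschitz on $\mathcal U$. When $\Delta$ is below a small constant, integrate (18), translate by $\Delta\mathbf 1$, and apply Theorem 2 on a larger compact set. This gives the bound $C\{\mathcal B(\hat q)+\Delta\}$. For larger $\Delta$ the same bound is trivial. Now take expectations.

(iii) Suppose the errors vanish in probability at each level. Bounded convergence and (i) give $\mathbb E\operatorname{Odds}_{\hat q_n}(\Lambda_0)\to0$ for every compact $\Lambda_0$. Step 4 in the proof of Theorem 1 then gives
$$\limsup_n\mathbb E\,\mathcal B(\hat q_n)\le2\,\mathbb P\{\min_k\eta_k(X)<\zeta\}.$$
Letting $\zeta\downarrow0$ proves necessity.

Conversely, suppose $\mathcal B(\hat q_n)=o_{\mathbb P}(1)$, and fix $\alpha\in\mathcal U$ and a small $h>0$. By Theorem 2, with probability tending to one, some $\alpha'\in\alpha-[h,2h]^{K-1}$ has $J_{\hat q_n}(\alpha')\le J^*(\alpha')+h$. Also $\Delta\le h$ with probability tending to one. Since $J_{\hat q_n}$ is nonincreasing, (18) shows that the empirical rule then has error at most $Ch$. As $h$ is arbitrary, sufficiency follows. ∎

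**Proof of Theorem 4.** Choose $y^0$ with $\lambda(y^0)=\lambda^0$. Subtract $y^0$ from both $u$ and $y$, so that $y^0=0$. Let $v$ be a cut vertex, and split the other vertices into nonempty sets $V_1,V_2$ with no edge between them. For small $r$, put $N(x)=\{k:\gamma_0(x,k)\le2r\}$. For $y\in[-r,r]^K$, all maximizers of $u_k-y_k$ lie in $N(x)$.

Almost surely, $N(X)$ does not meet both $V_1$ and $V_2$. To see this, fix $j\in V_1$ and $k\in V_2$. Let $z(t)$ have $k$-th coordinate $0$, $j$-th coordinate $t$, and all other coordinates $3r$. If $j,k\in N(x)$, then $\phi_{z(3r)}(x)=k$ and $\phi_{z(-3r)}(x)\ne k$. The sets $\{\phi_{z(t)}=k\}$ are nested, and their class-$k$ probability is constant because $W_{jk}=0$. Since $f_k>0$ at such points $x$, they form a null set.

Put $\tau(x)=1$ if $N(x)\subseteq V_1\cup\{v\}$, and $\tau(x)=2$ otherwise. Define
$$q_k(x)\propto\pi_ke^{\tau(x)u_k(x)}\,\mathbf 1\{k\in N(x)\}.$$
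Given $y\in[-r,r]^K$, take $b_v=0$ and $b_k=i\,(y_k-y_v)$ for $k\in V_i$, $i=1,2$. On $N(x)$, the value $s_k-b_k$ equals $\tau(x)(u_k-y_k)$ up to a term that does not depend on $k$. Thus $\psi_b=\phi_y$ almost surely. This proves the first claim with $\Lambda'=\lambda((-r,r)^K)$.

Now choose neighbors $j\in V_1$ and $k\in V_2$ of $v$. For $p\in\mathcal T(q)$ with temperature $\tau$, the log-odds errors are
$$(1/\tau-1)u_{vj}+\text{const}\ \text{ on }\mathcal X_{vj}(\Lambda_0),\qquad(2/\tau-1)u_{vk}+\text{const}\ \text{ on }\mathcal X_{vk}(\Lambda_0).$$
At least one of the two slopes has absolute value at least $1/3$. Apply Lemma 3(b) at the center of $\Lambda_0$ with a small radius. It shows that the laws of $u_{vj}$ and $u_{vk}$, restricted to the respective regions, each dominate a positive multiple of Lebesgue measure on an interval. Hence $\operatorname{Odds}_q(\Lambda_0)>0$. Applying this to a smaller concentric ball and using Lemma 5 gives $\operatorname{Temp}_q(\Lambda_0)>0$. ∎
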